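# Static Analysis of Global and Local Merges in Logic-based Entity Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The LACE⁺ framework adds local merges of values to the global merges of objects found in LACE, at no cost in data complexity. We ask three questions about specifications before any data is given. Does a specification ever identify two distinct constants? Do two specifications always have the same solutions? Are they interchangeable inside every larger specification (strong equivalence)? We settle all three for specifications whose only constants are values, with similarity left uninterpreted. The first problem is Σ₂ᵖ-complete for LACE, but undecidable for one ternary relation, one rule for values and one functional dependency. Equivalence is undecidable in both languages, with NP-complete and 2EXPTIME-complete cases when inequality is absent. Strong equivalence is Π₂ᵖ-complete for LACE and coNEXPTIME-complete for LACE⁺.

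## 1 Introduction

Entity resolution (ER) determines which constants of a database stand for the same thing. In the LACE framework (Bienvenu, Cima, and Gutiérrez-Basulto 2022), hard and soft rules propose merges of objects, and denial constraints rule out unwanted combinations. These merges are *global*: they affect every occurrence of an object.

Bienvenu et al. (2023) introduced LACE⁺, which can also merge two table cells *locally*, so that both hold a set of alternative values. They showed that local merges can simulate global ones, and that the data complexity of the main reasoning tasks does not change.

Those tasks all concern a given database. Whoever maintains a specification also needs to know whether a rule is useless, or whether one group of rules may replace another. To our knowledge, such questions have not been studied for either language.

We classify three such problems and find that local merges are expensive. A global merge turns a database into another database, so a long derivation can be replaced by its last step. A local merge leaves a set behind. A constraint can demand that set, and thereby demand the facts that justify it. As a result, it is undecidable whether a LACE⁺ specification ever merges anything. Safe replacement of rules nevertheless remains decidable, and we give it a model-theoretic characterization and tight bounds.

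The closest work in ER is the deduction problem for matching dependencies (Fan et al. 2009), which involves neither soft rules nor denial constraints. Fagin et al. (2023) use a similar set-valued semantics for query answering, and Bienvenu et al. (2025) survey later work on LACE. We borrow strong equivalence and SE-models from answer set programming (Lifschitz, Pearce, and Valverde 2001; Turner 2003). For non-ground programs too, strong equivalence is coNEXPTIME-complete while a weaker notion is undecidable (Eiter et al. 2005). Our lower bound comes from sets of values, and needs no rules and only a fixed schema.

## 2 Preliminaries

**Databases.** Each position of a relation is an *object position* or a *value position*. A database D is a finite set of facts R(t; c₁,…,c_k) with distinct tuple identifiers (tids) t. We write t[i] for cᵢ. If i is a value position, ⟨t,i⟩ is a *cell*. The *items* of D are its objects and cells, and a *pair* consists of two objects or two cells.

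Following Fan et al. (2009), we do not fix a similarity metric: each database comes with a reflexive and symmetric interpretation of the similarity predicates on values. None of our lower bounds uses similarity.

**Instances.** An *instance* I is like a database, but each cell c holds a finite non-empty set I(c) of values. It also has an equivalence relation ∼_I on items, consisting of pairs, such that equivalent cells hold the same set. Databases are the instances with singleton sets and trivial ∼_I. An instance is *global* if all its sets are singletons and no two cells are equivalent. We use the following notation:

- α ∈ I means that the pair α belongs to ∼_I.
- I + α unites the classes of the two components of α, and their sets if they are cells.
- D_M results from adding all pairs of an equivalence relation M to D. This is the induced database of Bienvenu et al. (2023).
- I ⊑ J means that J differs from I only by having larger or equal sets and classes.

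**Queries.** A query is a conjunction of relational atoms, similarity atoms u ≈ u′ on values, and inequalities z ≠ z′ between two object variables or two value variables. Each variable has one sort, the only constants are values, and every term occurs in a relational atom. A *tid join* is a repeated tid variable. We omit tid variables that are not used elsewhere, and write _ for a fresh variable.

A mapping from the relational atoms to facts of I with the same relation gives each argument a set: a singleton tid, a class of objects, or the set in a cell. For a variable z, let h(z) be the intersection of the sets at its occurrences. For a constant a, let h(a) = {a}. The mapping is a *match* if:

1. every h(z) is non-empty, and every constant belongs to the sets at its occurrences;
2. h(z) ∩ h(z′) = ∅ for every atom z ≠ z′;
3. h(u) and h(u′) contain similar values for every atom u ≈ u′.

**Specifications.** A LACE⁺ specification Σ is a finite set of

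- rules for objects, q → EqO(x,y), where x and y are object variables of q;
- rules for values, q → EqV(⟨t,i⟩,⟨t′,j⟩), where t and t′ are tid variables occurring once in q, and i and j are value positions;
- denial constraints, q → ⊥, which include functional dependencies (FDs).

Each rule is hard (⇒) or soft (⇢), and its body has no inequalities. A LACE specification has no rules for values. A match of a rule body *proposes* the pairs in h(x) × h(y), or the pair of cells named in the head. Matches of inequality-free queries, and hence proposals, are *monotone*: they persist from I to any J ⊒ I.

**Solutions.** A *derivation* repeatedly adds a pair that is proposed in the current instance. An instance is a *model* of Σ if it matches no constraint body and contains every pair proposed in it by a hard rule. We call M a *candidate* for D if D_M is derivable from D, and a *solution* if moreover D_M is a model. Maximal solutions are maximal under inclusion.

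## 3 Comparing LACE⁺ Specifications

### 3.1 Activity and Equivalence

**Definition 1.** A specification is *active* if, on some database D, it has a solution that merges two distinct objects, or two cells with distinct values in D.

Specifications Σ₁ and Σ₂ are *equivalent* if they have the same solutions on every database. They are *strongly equivalent* if Σ₁ ∪ Θ and Σ₂ ∪ Θ are equivalent for every specification Θ, called a *context*, over any extension of the schema. When working in LACE, we admit only LACE contexts.

**Example 1.** Take a relation A(author, name), and let

- δ be the FD A(x,n) ∧ A(x,n′) ∧ n ≠ n′ → ⊥;
- ρ be the hard rule that merges any two names of one author;
- σ be the soft version of ρ.

If names are objects, then {ρ} and {σ,δ} are equivalent. If names are values, they are not. Give one author three facts, with names a, b and b. Merging the first two cells yields {a,b}, {a,b} and {b}, which satisfies δ but not ρ.

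### 3.2 Semantics of Strong Equivalence

**Definition 2.** Let H ⊑ T. We say that H is *Σ-closed in T* if every pair α ∈ T that Σ proposes in H satisfies α ∈ H. If in addition T is a model of Σ, then (H,T) is an *SE-model* of Σ.

**Theorem 1.** *For LACE⁺ specifications Σ₁ and Σ₂, the following are equivalent:*

1. *They have the same SE-models.*
2. *They are strongly equivalent.*
3. *For every context Θ, the specifications Σ₁ ∪ Θ and Σ₂ ∪ Θ have the same maximal solutions on every database.*

*Contexts without hard rules, inequalities or tid joins suffice. The same holds in LACE, using SE-models whose components are global.*

**Example 2.** Let δ′ be A(x,n) ∧ A(x,n) ∧ A(x,n′) ∧ n ≠ n′ → ⊥, with three different tid variables. On databases it says the same as δ, so {δ} and {δ′} are equivalent. An author with name sets {a,b}, {b,c} and {a,c} satisfies δ but violates δ′. Hence they are not strongly equivalent in LACE⁺.

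## 4 Computational Aspects

We write ACTIVE, EQUIV and STRONGEQUIV for the three decision problems. The input consists of the schema and the specifications. Table 1 gives the results, and the appendix contains all proofs.

| Problem | Restriction | LACE | LACE⁺ without tid joins | LACE⁺ |
|---|---|---|---|---|
| ACTIVE | none | Σ₂ᵖ | undecidable | undecidable |
| ACTIVE | no ≠ | coNP | coNP | coNP |
| EQUIV | none | undecidable | undecidable | undecidable |
| EQUIV | no ≠ | NP | NP | undecidable |
| EQUIV | no ≠, no hard rules | NP | NP | 2EXPTIME |
| STRONGEQUIV | none | Π₂ᵖ | coNEXPTIME | coNEXPTIME |
| STRONGEQUIV | no ≠ | NP | NP | NP |

*Table 1: Complexity of static analysis, under the conventions of Section 2.*

**Theorem 2.** *The following problems are undecidable:*

- *(a) ACTIVE, for one ternary relation, one FD and one rule for values without tid joins. The rule may be taken hard or soft.*
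- *(b) EQUIV, for LACE specifications consisting of three FDs and soft rules without tid joins.*
- *(c) EQUIV, for LACE⁺ specifications with tid joins and no constraints. This holds if all rules are hard, and also if only one is.*

**Theorem 3.** *Each remaining problem in Table 1 is complete for the class shown. Moreover:*

- *The coNEXPTIME lower bound holds for a fixed schema and no rules.*
- *For specifications without inequalities and tid joins, equivalence and strong equivalence coincide.*
- *For fixed w, STRONGEQUIV is in Π₂ᵖ if the two variables of each inequality have at most w occurrences in relational atoms altogether. FDs satisfy this with w = 2.*

By the first row of the table, no algorithm can turn every LACE⁺ specification into a LACE specification, over any schema, that is active exactly when the original is. In this sense the simulation of global merges by local ones has no converse.

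The idea behind Theorem 2(a) is that a violated FD acts as a task. It can be discharged only by a local merge, and the body of the rule that justifies the merge contains further violations. The FD and the rule thus behave like an inclusion dependency. We then encode a word problem, as Mitchell (1983) and Chandra and Vardi (1985) did for functional and inclusion dependencies. Part (c) follows the pattern of undecidability proofs for Datalog with FDs (Abiteboul and Hull 1988).

For strong equivalence, a counterexample needs only linearly many cells. As Example 2 suggests, however, pairwise intersections do not determine larger ones. Polynomially many sets can encode exponentially many bits in their intersection pattern, and constraints can read those bits.

We leave open the full classification of equivalence with respect to maximal solutions when no context is added.

## Appendix

We use two operations on instances throughout.

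*Restriction* deletes some facts, while the remaining cells keep their sets. Exactly the matches that avoid the deleted facts survive, and they propose the same pairs up to equivalence. Restriction therefore preserves models and SE-models.

The *quotient* of a global instance I is the database obtained by replacing each object with its class. Every global J ⊒ I induces an instance over the quotient with the same matches. A pair is proposed or merged in J exactly when its image is.

For I ⊑ T, let der_Σ(I,T) result from I by exhaustively adding pairs that are proposed by Σ and belong to T. Let hard_Σ(I) result from exhaustively applying the hard rules.

**Lemma 1.** *The instance der_Σ(I,T) is the least H ⊒ I that is Σ-closed in T. Hence M is a solution for D iff (D_M,D_M) is an SE-model and no (D_N,D_M) with N ⊊ M is.*

*Proof.* It is closed by construction. Let H ⊒ I be closed in T, and consider a derivation from I that uses only pairs of T. If one stage is ⊑ H, the next pair is proposed in H by monotonicity, so it belongs to H. By induction, all stages are ⊑ H. The second claim follows because M is a candidate iff der_Σ(D,D_M) = D_M. ∎

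### Proof of Theorem 1

**(1 ⇒ 2).** A pair (D_N,D_M) is an SE-model of Σᵢ ∪ Θ iff it is one of Θ and its restriction to the original schema is one of Σᵢ. Now apply Lemma 1.

**(2 ⇒ 3).** Immediate.

**(3 ⇒ 1).** Let (H,T) be an SE-model of Σ₂ but not of Σ₁. There are two cases:

- (A) T is not a model of Σ₁. We then replace H by T.
- (B) T is a model of both, and Σ₁ proposes in H a pair α with α ∈ T and α ∉ H.

*The database.* Let D contain the facts of T, with a fresh *marker* m_c in each cell c. For each object o, add a fact Obj(n_o, o). For each cell c of T and each v ∈ T(c), add a fact Val(n_{c,v}, v), and call its second cell c_v. The markers and the *names* n_o, n_{c,v} are fresh values, each similar only to itself.

For I ∈ {H,T}, let P_I consist of ∼_I and the pairs (c,c_v) with v ∈ I(c). Let I° result from adding P_I to D. In I°, a cell c of T holds I(c) together with the markers of its ∼_I-class.

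If several cells share a marker, they are equivalent, so they also share a value of I. Markers therefore do not affect whether an intersection is empty. By reflexivity, they do not affect similarity atoms either. So Σ₁ and Σ₂ have the same matches and proposals in I° as in I.

*The context.* We address items by atoms:

- an object o by Obj(n_o, x);
- a cell c_v by Val(t; n_{c,v}, _);
- a cell c of T by an atom of its relation with m_c in the position of c and fresh variables elsewhere.

For a pair β, let r_β be the soft rule that addresses its two components and merges them. No rule will merge a cell that holds a name. Hence r_β proposes β, and otherwise only pairs that are componentwise equivalent to β.

For pairs of items of T, define

> test(o,o′) = Obj(n_o, x) ∧ Obj(n_{o′}, x),
>
> test(c,c′) = Val(n_{c,v}, m_{c′}), for one fixed v ∈ H(c).

In any derivable instance ⊒ H°, the query test(β) has a match iff β is merged. Let Θ contain:

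- r_β for each β ∈ P_H;
- in case (B), r_β with test(α) added to its body, for each β ∈ P_T;
- test(β) → ⊥ for each pair β of items of T with β ∉ T.

Then T° is a model of Θ. In T°, every item other than a name cell is equivalent to an item of T. So every candidate strictly above T° violates a constraint of Θ, and T° is maximal whenever it is a solution.

In case (A), Θ derives T°, which is thus a solution for Σ₂ ∪ Θ but not for Σ₁ ∪ Θ.

In case (B), Σ₁ ∪ Θ derives H°, then α, then T°, so T° is a solution. But H° is (Σ₂ ∪ Θ)-closed in T°, since test(α) has no match in H°. By Lemma 1, T° is not a solution for Σ₂ ∪ Θ.

In LACE, H and T are global. We keep their values, omit the markers and Val-facts, and use only pairs of objects. The argument is otherwise the same. ∎

### Proof of Theorem 2

For (a) and (b), let A be a finite alphabet and let uᵢ, vᵢ ∈ A⁺ for 0 ≤ i ≤ m. A *countermodel* consists of a finite set X, a map x ↦ xa on X for each a ∈ A, and a point w ∈ X, such that

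> xuᵢ = xvᵢ for all x ∈ X and i ≥ 1, and wu₀ ≠ wv₀.

A countermodel exists iff some homomorphism from A⁺ to a finite semigroup satisfies equations 1,…,m but not equation 0. (Let the semigroup act on itself with an identity adjoined; conversely, take the semigroup of maps on X.) This is undecidable (Gurevich 1966).

For a ternary relation R and a word u = a₁…a_k, let Path_u(x,y) be R(x,a₁,z₁) ∧ … ∧ R(z_{k−1},a_k,y), with fresh variables zᵢ. Let # be a new letter. Given a query Todo, define

> Start(w) = Path_{u₀#}(w,0) ∧ Path_{v₀#}(w,1),
>
> Step(x) = ⋀_{a∈A} (R(x,a,x_a) ∧ Todo(x_a)) ∧ ⋀_{i≥1} (Path_{uᵢ}(x,yᵢ) ∧ Path_{vᵢ}(x,yᵢ)).

The *diagram* of a countermodel consists of all facts R(x,a,xa), together with R(wu₀,#,0) and R(wv₀,#,1).

**(a).** All positions of R are value positions, and the FD says that the first two determine the third. With new constants task and fix, let Todo(y) = R(y,task,0) ∧ R(y,task,1). The only rule is

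> R(t; x,task,0) ∧ R(t′; x,fix,1) ∧ Step(x) ∧ Start(w) ∧ Todo(w) → EqV(⟨t,3⟩,⟨t′,3⟩).

We show that this specification is active iff a countermodel exists.

(⇐) To the diagram, add R(x,task,0), R(x,task,1) and R(x,fix,1) for every x ∈ X. For each x, the rule merges the last cells of the first and third of these facts, and it proposes nothing else. The two task-facts of x then hold {0,1} and {1}, so the FD is satisfied. This is a solution, whether the rule is hard or soft.

(⇒) Fix a non-empty derivation of a solution M. Only last cells of task-facts and fix-facts are ever merged. By the FD, each letter of A ∪ {#} therefore defines a partial function on values. Let X be the set of values taken by the variable x in the steps of the derivation.

Suppose Todo(y) holds in D_M for a value y ∉ X. No cell of a task-fact with first argument y has been merged. So two such facts hold {0} and {1}, contradicting the FD. Hence Todo(y) implies y ∈ X.

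By monotonicity, all bodies used in the derivation hold in D_M. Thus X contains the value of w and is closed under the functions in A, which are total on X. Step gives equations 1,…,m on X. Finally, # sends wu₀ to 0 and wv₀ to 1, so wu₀ ≠ wv₀.

**(b).** Keep R and its FD. Add a relation G(k,x,s,o), where k and o are object positions and x and s are value positions, with the FDs k,x → o and o → x. Now let Todo(y) = G(k,y,0,_) ∧ G(k,y,1,_), where k is shared throughout the rule. Define

> ρ: G(k,x,0,o) ∧ G(k,x,1,o′) ∧ Step(x) ⇢ EqO(o,o′),
>
> σ: G(k,w,0,_) ∧ G(k′,w,1,_) ∧ Start(w) ⇢ EqO(k,k′).

Obtain σ₁ and σ₂ by adding to the body of σ, respectively,

> φ₁ = G(_,_,0,e) ∧ G(_,_,1,e) and φ₂ = G(e,_,_,_) ∧ G(_,_,_,e).

Let Σ₂ consist of the FDs, ρ, σ₁ and σ₂, and let Σ₁ = Σ₂ ∪ {σ}. We show that they are inequivalent iff a countermodel exists.

(⇐) To the diagram, add G(k_s, x, s, o_{x,s}) for x ∈ X and s ∈ {0,1}, with distinct objects k_s and o_{x,s}. No rule of Σ₂ has a match. With Σ₁, we merge (k₀,k₁) and then every (o_{x,0},o_{x,1}), which gives a solution.

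(⇒) Every Σ₂-solution is a Σ₁-solution, so some Σ₁-solution M for some D is not a Σ₂-candidate. Pass to the quotient of der_{Σ₂}(D,D_M). We may then assume that M is a non-trivial Σ₁-solution, and that Σ₂ proposes in D no pair of distinct objects from M.

Fix a derivation of M without idle steps. Its first step uses σ. Neither σ₁ nor σ₂ proposes that pair, so φ₁ and φ₂ have no match in D. Since φ₂ has none, the objects in the first and last positions of G form disjoint sets. By induction, σ merges only objects of the former kind, and ρ only objects of the latter.

Let X be the set of values of x in the ρ-steps. Suppose Todo(y) holds in D_M for some k. The last objects o and o′ of its two facts are distinct, since φ₁ has no match in D. They are merged, by the FD k,x → o. So some ρ-step adds a pair within the M-class of o. By the FD o → x, that step has x = y. Hence Todo(y) implies y ∈ X.

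After the first step, Start(w) and Todo(w) hold. We obtain a countermodel as in (a).

**(c).** Tid joins let a query see that a cell has been merged. For a relation P whose last position k is a value position, put

> On_P(x̄) = P(s; x̄,0) ∧ P(s; x̄,1),

with a fresh tid variable s. Write φ → set P(x̄) for the rule

> φ ∧ P(t; x̄,0) ∧ One(t′; 1) → EqV(⟨t,k⟩,⟨t′,1⟩).

If only such rules merge cells, a P-fact matches On_P exactly when one of them has been applied to it.

Take an instance (uᵢ,vᵢ)ᵢ of Post's correspondence problem, with non-empty words over A. The first and last positions of R, the first two positions of a ternary P, and the position of a unary O are now object positions. Let Σ₂ contain the following rules, for all i and all distinct a,b ∈ A ∪ {#}:

1. R(x,_,y) ∧ R(x,_,y′) ⇒ EqO(y,y′)
2. Path_{uᵢ}(x,x′) ∧ Path_{vᵢ}(x,y′) → set P(x′,y′)
3. On_P(x,y) ∧ Path_{uᵢ}(x,x′) ∧ Path_{vᵢ}(y,y′) → set P(x′,y′)
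4. R(z,a,_) ∧ R(z,b,_) ∧ O(o) ∧ O(o′) → EqO(o,o′)

Let Σ₁ also contain

> σ: On_P(x,y) ∧ R(x,#,_) ∧ R(y,#,_) ∧ O(o) ∧ O(o′) → EqO(o,o′).

The arrows → are all hard or all soft.

Suppose the instance has a solution, spelling the word u. Take a simple R-path spelling u#, all facts P(x,y,0) on its nodes, One(1), and O(o) and O(o′) for two further objects. Applying Σ₁ exhaustively gives a solution that merges o and o′. No Σ₂-candidate merges distinct objects. So the specifications are inequivalent.

Suppose the instance has no solution. Let I be Σ₂-derivable from a database and satisfy rule 1, and let σ have a match in I. By induction on the derivation, On_P(x,y) implies that some class r has a path to x labelled u_{i₁}…u_{i_k} and a path to y labelled v_{i₁}…v_{i_k}, with k ≥ 1. These words differ, so after appending #, neither is a prefix of the other. By rule 1, each class has at most one successor, so both words are read along the same walk from r. Hence some class has outgoing edges with two different labels. Thus rule 4 proposes every pair that σ proposes in I.

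It follows that every Σ₂-solution is a Σ₁-solution. Conversely, let M be a Σ₁-solution for D. Then der_{Σ₂}(D,D_M) satisfies rule 1, so it is Σ₁-closed in D_M. By Lemma 1 it equals D_M, and M is a Σ₂-solution. ∎

### Intermediate results for Theorem 3

For inequality-free specifications we adapt the chase test for dependencies (Beeri and Vardi 1984). Our morphisms resemble the homomorphisms of Fagin et al. (2023), but send a value to a set.

A *morphism* f: K → I maps facts to facts of the same relation (and so cells to cells), and objects to objects. It maps each value v of K to a non-empty set f(v), with f(a) = {a} for constants a of the specifications. We require:

- f(t[i]) ∼_I f(t)[i] at object positions, and f(v) ⊆ I(f(c)) for v ∈ K(c);
- if v ≈ v′, then f(v) and f(v′) contain similar values;
- if β ∈ K, then f(β) ∈ I.

We discard rules and constraints that use one tid variable with two different relations, since they have no match. For any other rule or constraint λ without inequalities, the *canonical instance* K_λ has one fact per tid variable. Each cell holds all terms that the body places there, and object variables placed at the same position of a fact are identified. Similarity is the reflexive and symmetric closure of the similarity atoms, and nothing is merged.

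The body of λ has an obvious match in K_λ. If λ is a rule, let α_λ be the pair this match proposes. If λ has no tid joins, K_λ is a database.

**Lemma 2.** *Let Σ and λ be inequality-free.*

1. *A morphism f: K → I turns a match of λ in K into a match in I. If the former proposes β, the latter proposes f(β).*
2. *If f(β) ∈ I, then f is also a morphism from K + β. If I is a model of Σ, then f is a morphism from hard_Σ(K), which is then a model of Σ.*
3. *A match of λ in I yields a morphism f: K_λ → I. If it proposes α ∉ I, we can arrange that f(α_λ) = α.*

*Proof.* (1) Let h and h′ belong to the match and its image. For v ∈ h(z), we have f(v) ⊆ h′(z) if z is a value variable, and f(v) ∈ h′(z) otherwise. All conditions on a match follow.

(2) The united class is mapped into one class of I, whose cells all hold the same set. This gives the first claim. The second follows from it and (1) by induction.

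(3) Send each fact to the matched fact, each value variable z to h(z), and each object variable z to a member of h(z). If α ∉ I is a pair of objects, the two head variables were not identified, so they can be sent to the components of α. ∎

**Lemma 3.** *Inequality-free specifications Σ₁ and Σ₂ have the same SE-models iff the following hold whenever {i,j} = {1,2}:*

- *(C1) For each constraint or hard rule λ ∈ Σᵢ: if hard_{Σⱼ}(K_λ) is a model of Σⱼ, then λ is a rule and α_λ ∈ hard_{Σⱼ}(K_λ).*
- *(C2) For each rule λ ∈ Σᵢ: if N_λ = hard_{Σᵢ}(K_λ + α_λ) is a model of Σᵢ, then α_λ ∈ der_{Σⱼ}(K_λ,N_λ).*

*If there are no tid joins, equivalence already implies (C1) and (C2).*

*Proof.* (⇒) Equal SE-models give equal models, and (C1) follows. In (C2), the pair (der_{Σⱼ}(K_λ,N_λ), N_λ) is an SE-model of Σⱼ, hence of Σᵢ. So its first component contains α_λ.

Without tid joins, K_λ is a database. The model in (C1) is then a Σⱼ-solution, and the model in (C2) is a Σᵢ-solution. Equivalence makes each a solution of the other specification, which gives both conditions.

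(⇐) Let T be a model of Σⱼ in which a constraint or hard rule λ ∈ Σᵢ has a match. By Lemma 2, hard_{Σⱼ}(K_λ) is a model of Σⱼ and maps to T. By (C1), λ is a rule and the proposed pairs belong to T. So the specifications have the same models.

Let (H,T) be an SE-model of Σⱼ. Suppose λ ∈ Σᵢ proposes in H a pair α with α ∈ T and α ∉ H. Take f: K_λ → H with f(α_λ) = α. By Lemma 2, f is also a morphism N_λ → T, and N_λ is a model of Σᵢ.

By (C2), some Σⱼ-derivation from K_λ merges α_λ using only pairs of N_λ. Inductively, f is a morphism from each of its stages to H. Indeed, the image of the next pair is proposed in H and belongs to T, so it belongs to H. Hence α ∈ H, a contradiction. ∎

On instances with singleton sets, tid joins can be eliminated from inequality-free bodies. We unify the atoms that share a tid variable, and drop the rule or constraint if two constants clash. Call the result its *unified form*.

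### Proof of Theorem 3

**Lower bounds.** For a NAND circuit C, let C(x̄,ȳ) be the query with one atom Nand(·,·,·) per gate and the constant 1 for the output. Let Tab be the conjunction of the four ground atoms forming the truth table of NAND. The only object position below is that of the unary relation O.

***NP and coNP.*** Containment of Boolean conjunctive queries q ⊆ q′ is NP-complete, and it holds iff q′ maps homomorphically to q (Chandra and Merlin 1977). Let Σ₂ = {q′ → ⊥}, and let Σ₁ add the rule q ∧ O(x) ∧ O(y) ⇢ EqO(x,y).

If q ⊆ q′, every instance that matches q also matches q′. Then Σ₁ is inactive and has the same SE-models as Σ₂. Otherwise, the canonical database of q with two O-facts shows that Σ₁ is active and not equivalent to Σ₂.

***Σ₂ᵖ and Π₂ᵖ.*** Deciding ∃x̄ ∀ȳ (C outputs 0) is Σ₂ᵖ-complete. Let Σ₂ consist of

> Xᵢ(u) ∧ B(v,v′) ∧ u ≠ v ∧ u ≠ v′ → ⊥ for each i, and ⋀ᵢ Xᵢ(xᵢ) ∧ C(x̄,ȳ) → ⊥.

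Let Σ₁ add the rule O(o) ∧ O(o′) ∧ B(0,1) ∧ Tab ∧ ⋀ᵢ Xᵢ(_) ⇢ EqO(o,o′).

If the formula is true, instantiate this body with a witness for x̄ and two objects. Merging the objects gives a solution, so Σ₁ is active and not equivalent to Σ₂.

If the formula is false, no global model of Σ₂ matches the body: the first constraints make the values in the Xᵢ bits, and then the last constraint is violated. So Σ₁ is inactive and has the same global SE-models as Σ₂.

***2EXPTIME.*** Containment of a Datalog program in a union of conjunctive queries is 2EXPTIME-hard (Chaudhuri and Vardi 1997). We may take both to be Boolean, by adding a fresh extensional atom on the answer variables.

Give each intensional predicate P one extra position, and use the notation of Theorem 2(c). Each Datalog rule becomes a soft rule of Σ₁, with On_P for intensional body atoms and set P for the head. Each disjunct q becomes a constraint q → ⊥. Let Σ₂ = Σ₁ ∪ {On_Goal → ⊥}.

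In a candidate, On_P(d̄) implies that the program derives P(d̄) from the extensional facts. Conversely, if One(1) and all facts P(d̄,0) are present, every derivable atom can be switched on. So Σ₁ and Σ₂ are equivalent iff the containment holds.

***coNEXPTIME.*** Given a circuit C that computes the edge relation of a graph on {0,1}^ℓ, deciding 3-colourability is NEXPTIME-complete (Papadimitriou and Yannakakis 1986). Let τ range over the three colours, and put B_k(x̄,z) = ⋀_{i≤k} Bit(i,xᵢ,z). Let Δ consist of:

1. B_k(x̄,z) ∧ Bit(k+1,_,z′) ∧ z ≠ z′ → ⊥, for 1 ≤ k < ℓ;
2. B_ℓ(x̄,z) ∧ ⋀_τ (Col(τ,z_τ) ∧ z ≠ z_τ) → ⊥;
3. B_ℓ(x̄,z) ∧ Col(τ,z) ∧ B_ℓ(ȳ,z′) ∧ Col(τ,z′) ∧ C(x̄,ȳ) → ⊥, for each τ.

Let q be the conjunction of Tab, all Bit(i,b,_) with i ≤ ℓ and b ∈ {0,1}, and all Col(τ,_). By Theorem 1, Δ and Δ ∪ {q → ⊥} fail to be strongly equivalent iff some model of Δ matches q. We show that this happens iff the graph is 3-colourable.

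Given a colouring, treat the vertices as values and take one fact for each atom of q. The last cell of Bit(i,b,·) holds the vertices whose i-th bit is b. The last cell of Col(τ,·) holds the vertices of colour τ and a dummy value. All other cells are singletons. In a match of B_k, the set h(z) consists of all vertices with a given prefix of length k. So constraints 1–3 are satisfied.

Conversely, fix a match of q in a model of Δ. Let S_{i,b} and Y_τ be the last sets of the matched Bit-facts and Col-facts. For a vertex a, put S_a = ⋂ᵢ S_{i,aᵢ}. By constraint 1 and induction on k, the set S_a is non-empty. By constraint 2 it meets some Y_τ, and we give a that colour. By constraint 3, adjacent vertices receive different colours.

**Upper bounds.** Let n be the size of the input.

***STRONGEQUIV is in coNEXPTIME, and in Π₂ᵖ for LACE or for fixed w.***

Let (H,T) be an SE-model of one specification but not of the other. A single match μ witnesses the failure. Restrict both instances to the facts used by μ. This preserves both properties and leaves at most n facts and n cells.

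Now identify any two values that do not occur in the specifications and that belong to the same sets H(c) and T(c). Two resulting values are similar if they have similar preimages. This does not change which intersections are empty, which sets contain which constants, or which similarity atoms hold. So the matches are unchanged, and at most 3ⁿ + n values remain. We can guess such a pair and try the at most nⁿ mappings of each body in exponential time.

In LACE, the restricted pair is global and already has polynomial size. We guess it together with μ. Checking that it is an SE-model of a given specification is in coNP.

For fixed w, we instead delete from all sets every value except:

- the constants of the specifications;
- one value from each H(c);
- one value from each non-empty intersection of at most w sets T(c);
- witnesses for the variables and similarity atoms of μ.

Inequalities evaluate in T as before, so no new match appears, and μ survives. The pair again has polynomial size.

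***ACTIVE is in Σ₂ᵖ for LACE.***

Take a non-trivial solution, and let I + α be the last step of its derivation that changes the instance. Form the quotient of I, and restrict it to the facts used in that step. This database has at most n facts. In it, the image of α is a proposed pair of distinct objects, and adding that pair gives a model. We guess the database and the match, and check the model property in coNP.

***Without inequalities, ACTIVE is in coNP.***

We claim that Σ is active iff, for the unified form λ of some rule, α_λ joins distinct objects or cells with distinct values, and hard_Σ(K_λ + α_λ) is a model. This condition suffices, because K_λ is a database.

Conversely, take a solution M for D that witnesses activity. Consider the first step of its derivation whose pair α joins distinct constants. Earlier steps changed no set and no class of objects. So the unified form λ of the rule proposes α in D itself. Lemma 2 gives f: K_λ → D with f(α_λ) = α, so α_λ also joins distinct constants. Since f is also a morphism from K_λ + α_λ to D_M, the instance hard_Σ(K_λ + α_λ) is a model.

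A hard closure fails to be a model iff some polynomially long derivation by hard rules leads to a match of a constraint. Inactivity therefore has an NP certificate.

***Without inequalities, STRONGEQUIV is in NP, and so is EQUIV for LACE or without tid joins.***

Each instance of (C1) or (C2) says that a hard closure violates a constraint or that a pair is derivable. Either alternative is certified by polynomially long derivations and their matches. For (C2), we also supply a derivation showing that the pairs used belong to N_λ.

By Lemma 3 and Theorem 1, this decides strong equivalence, which coincides with equivalence when there are no tid joins. In LACE, we first pass to unified forms, which preserves global SE-models.

***Without inequalities and hard rules, EQUIV is in 2EXPTIME.***

Let Δᵢ be the constraints of Σᵢ. By symmetry, it suffices to decide whether some Σ₁-solution is not a Σ₂-solution. We claim this holds iff there is a *witness*: a database D and a Σ₁-candidate M such that one of the following holds.

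- (A) D_M satisfies Δ₁ and violates Δ₂.
- (B) Σ₁ proposes in D_M a pair α ∉ D_M such that D_M + α satisfies Δ₁, and Σ₂ proposes in D_M no pair joining the two classes of α.

In (A), D_M is a solution for Σ₁ only. In (B), so is D_M + α, by Lemma 1. Conversely, take a solution for Σ₁ only. If it violates Δ₂, we have (A). Otherwise, the first stage D_M + α of its derivation that is not Σ₂-derivable gives (B).

We use the following result: containment of a Datalog program with binary extensional predicates in a union of conjunctive two-way regular path queries is decidable in 2EXPTIME (Calvanese, De Giacomo, and Vardi 2005). We build a program Π and a union U, both Boolean and of polynomial size, such that Π ⊄ U iff a witness exists.

*Graphs.* An edge-labelled graph *presents* D, M and (in case (B)) α if it consists of:

- for each fact R(t; d₁,…,d_k), a loop R(t,t) and edges Rᵢ(t,cᵢ) and val(cᵢ,dᵢ), where the nodes cᵢ are private to the fact and represent its cells at value positions;
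- a loop Is_a at each constant a of the specifications;
- for each similarity predicate, sim-edges whose reflexive and symmetric closure is its interpretation;
- L-edges that generate M;
- in case (B), one New-edge for α.

Let S = (L ∪ L⁻)\*. The expression Rᵢ·S·val·S leads from t to exactly the members of the set at its i-th position in D_M.

*The union.* Translate a body q into a query q̂ as follows. Replace each atom R(t; u₁,…,u_k) by R(t,t) and the path atoms (Rᵢ·S·val·S)(t,uᵢ). Replace each constant a by a variable with an Is_a-loop. For each occurrence of a variable in a similarity atom, use a fresh copy subject to the same path atoms. Replace ≈ by sim ∪ sim⁻ ∪ ε. Then q̂ expresses the matches of q in D_M. The disjuncts of U are:

1. Is_a(x,x) ∧ Is_b(x,x), for distinct constants a and b;
2. q̂ for each body q of Δ₁, with S replaced by (L ∪ L⁻ ∪ New ∪ New⁻)\*;
3. New(x,y) ∧ S(x,y);
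4. q̂ ∧ (S·(New ∪ New⁻)·S)(p,p′), for each rule of Σ₂ with body q and head items p, p′. Head cells are reached from their tids by Rᵢ-edges.

On a presentation, U is false iff the negative requirements of a witness hold: Δ₁ is satisfied, α is new, and Σ₂ does not join its classes.

*The program.* A *block* for R is a tuple of variables b = (t,c₁,…,c_k,d₁,…,d_k). Different blocks in a rule are disjoint, and a rule that mentions a block has the edges of that fact in its body. The intensional predicates are Eq(o,o′) for objects, Eq_{R,i,R′,j}(b,b′) for cells, In_{R,i}(b,d), and Goal.

The program makes the Eq-predicates reflexive on the objects and cells of blocks, symmetric and transitive. For object and value positions i respectively, it contains

> In_{R,i}(b,o) ← Eq(dᵢ,o) and In_{R,i}(b,d′ⱼ) ← Eq_{R,i,R′,j}(b,b′).

Define q̃ like q̂, but with one block per tid variable, In-atoms in place of the path atoms, and plain sim-edges for ≈. Each rule of Σ₁ with body q contributes

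> Eq(x,y) ← q̃, L(x,y) or Eq_{R,i,R′,j}(b,b′) ← q̃, L(cᵢ,c′ⱼ),

according to its head. It also contributes a rule for Goal with the same body, but with New in place of L. Each body q of Δ₂ contributes Goal ← q̃. Finally, the variables standing for constants are extra arguments of every intensional predicate except Goal, and every rule contains their Is-loops.

*Correctness.* Present a witness using all pairs of M as L-edges and all similar pairs as sim-edges. Induction on the derivation of M shows that Π derives Goal, while U is false.

Conversely, suppose a graph satisfies Π but not U. Unfold a proof tree for Goal using most general unifiers. The resulting graph G maps homomorphically into the given one, so G also falsifies U.

All arguments are sorted, and the variables t and cᵢ are passed only inside whole blocks. Hence two blocks of G that share such a node are equal, and the blocks form a database D. There is one node for each constant, and these nodes are distinct by disjunct 1. So G is a presentation.

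Now argue by induction from the leaves of the tree. The L-edges of each subtree generate a Σ₁-candidate, and the Eq-atom or In-atom at its root is true in that candidate. Indeed, derivations for the children can be concatenated by monotonicity, and an L-edge is introduced only together with a match that proposes it. The rule used for Goal supplies a violation of Δ₂ or a proposal of α. Since U is false, G presents a witness. ∎
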